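# A Strongly Polynomial Approximation Algorithm for Multi-Parametric Combinatorial Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An approximation set for a linear multi-parametric optimization problem contains a near-optimal solution for every parameter vector. Helfrich, Herzel, Ruzika, and Thielen showed that, for any fixed number $K$ of parameters, an $\alpha$-approximation algorithm for the non-parametric problem yields a $((1+\varepsilon)\alpha)$-approximation set. Their bound on the number of calls to this algorithm, like those of later general methods, grows with the encoding length of the objective values.

We remove this dependence. Under the same assumptions, $O((N/\sqrt\varepsilon)^K)$ calls suffice, where $N$ is the number of binary orders of magnitude that the coefficients of the objective actually attain. The algorithm does not need to know these orders of magnitude. For problems on $n$ elements with nonnegative costs, we have $N\le n$, and the resulting bound is optimal in both $n$ and $\varepsilon$. For maximization problems, $O(\varepsilon^{-K/2}\log(2\alpha))$ calls suffice. In particular, we obtain strongly polynomial approximation schemes for the multi-parametric minimum $s$-$t$-cut, shortest path, assignment, minimum cost flow, and knapsack problems. No such scheme exists for general parametric linear programs.

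## 1 Introduction

The costs in an optimization problem often depend on quantities, such as prices or penalty factors, that are not yet fixed when the problem is solved. One then wants a short list of solutions from which a good one can be picked for any values of these quantities.

A *linear $K$-parametric optimization problem* consists of a nonempty set $X$ of feasible solutions, functions $a,b_1,\dots,b_K:X\to\mathbb R$, and a parameter set $\Lambda\subseteq\mathbb R^K$. For $\lambda\in\Lambda$, its *non-parametric version* asks to optimize
$$f(x,\lambda):=a(x)+\sum_{k=1}^K\lambda_kb_k(x)$$
over $X$. We consider minimization unless stated otherwise. Throughout, $K\ge1$ is fixed, $d:=K+1$, and $\varepsilon\in(0,1)$ is rational. The constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $K$.

**Definition 1.1.** For $\beta\ge1$, a solution $x$ is *$\beta$-approximate* for $\lambda$ if $f(x,\lambda)\le\beta f(x',\lambda)$ for all $x'\in X$. For maximization, the condition is $f(x,\lambda)\ge f(x',\lambda)/\beta$. A *$\beta$-approximation set* is a subset of $X$ that contains a $\beta$-approximate solution for every $\lambda\in\Lambda$.

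We work under the assumptions of Helfrich et al. [12].

**Assumption 1.2.**

- (a) $\Lambda=\prod_{k=1}^K[\lambda_k^{\min},\infty)$ for a given vector $\lambda^{\min}$.
- (b) Solutions have polynomial encoding length, and $a,b_1,\dots,b_K$ are computable in polynomial time.
- (c) The functions $F_0:=f(\cdot,\lambda^{\min})$ and $F_k:=b_k$ take values in $\{0\}\cup[\mathrm{LB},\mathrm{UB}]$, where the positive rationals $\mathrm{LB}\le\mathrm{UB}$ are computable in polynomial time.
- (d) An algorithm $\mathtt{ALG}_\alpha$ returns an $\alpha$-approximate solution for any given $\lambda\in\Lambda$.

A *call* is one run of $\mathtt{ALG}_\alpha$ together with the evaluation of $F=(F_0,\dots,F_K)$ at the returned solution. The main theorem of [12] states that a $((1+\varepsilon)\alpha)$-approximation set can be computed with
$$O\left(\left(\frac1\varepsilon\log\frac1\varepsilon+\frac1\varepsilon\log\frac{\mathrm{UB}}{\mathrm{LB}}+\frac1\varepsilon\log\alpha\right)^{K}\right)\tag{1}$$
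calls. For a cut or path problem on a fixed graph, this number is unbounded, since it pays for every order of magnitude between $\mathrm{LB}$ and $\mathrm{UB}$. We pay only for those that occur.

**Definition 1.3.** The *number of scales* $N(g)$ of a function $g:X\to\mathbb R$ is the largest length of a sequence $x^1,x^2,\dots$ of solutions with positive values such that $g(x^{j+1})\le g(x^j)/2$ for all $j$. For an instance, we set $N:=\max\{1,N(F_0),\dots,N(F_K)\}$.

Always $N\le1+\log_2(\mathrm{UB}/\mathrm{LB})$. For many combinatorial problems, $N$ is bounded independently of the input numbers (Lemma 4.1).

We call an approximation algorithm *strongly polynomial* if its number of arithmetic operations and comparisons is polynomial in $1/\varepsilon$ and the number of input numbers, and all intermediate numbers have polynomial encoding length.

### 1.1 Related Literature

Optimal solution sets can have exponential size even for $K=1$ [6]; see [19] for a survey. General approximation methods are due to Katoh and Ibaraki [17], Diakonikolas and Yannakakis [8], Bazgan et al. [4], and Helfrich et al. [12]. Adaptive methods with better practical performance are given in [13, 20]. Most recently, Nemesch et al. [21] extended polynomial-time approximability to polyhedral parameter sets and negative parameter dependencies.

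The bounds for all these methods depend on the encoding length of the instance. To the best of our knowledge, no general strongly polynomial bound has been established. The closest result is problem-specific: Holzhauser and Krumke [14] approximate the $1$-parametric knapsack problem with $O(n^2/\varepsilon)$ calls to a knapsack FPTAS.

Bounds on the number of scales come from the analysis of Newton's method for fractional combinatorial optimization, where the key lemma is due to Goemans [11, 23]. For explicitly given linear costs, another natural route to strong polynomiality is to shorten the numbers by the method of Frank and Tardos [10]. That method modifies the instance and leaves numbers with order $n^3$ bits, so that (1) would contribute a factor $n^{3K}$.

A square-root dependence on $1/\varepsilon$ is classical in the approximation of convex bodies [9]. For maximization, the existence of approximation sets of size $O(\varepsilon^{-K/2})$ is known from work on regret-minimizing sets [1].

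### 1.2 Our Contribution

In Section 2, we replace (1) by $O((N/\sqrt\varepsilon)^K)$, with the same assumptions and the same approximation guarantee (Theorem 2.6). The algorithm learns the relevant scales from the answers of $\mathtt{ALG}_\alpha$. For maximization, the factor $N^K$ can be replaced by $\log(2\alpha)$ (Theorem 2.7). Both results extend to polyhedral parameter sets with negative dependencies.

In Section 3, we prove a matching lower bound for every $\alpha$ and show that general parametric linear programs have no strongly polynomial approximation. We also settle the $1$-parametric maximization case left open in [21, Table 1]. Section 4 derives strongly polynomial algorithms for classical problems.

## 2 A General Approximation Algorithm

As in [12], we pass from parameter vectors to *weights* $w\in\mathbb R^d_{\ge0}$. Let $S$ always denote the set of solutions returned so far, and write
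$$\operatorname{opt}(w):=\min_{x\in X}w^\top F(x),\qquad\operatorname{val}(w):=\min_{x\in S}w^\top F(x).$$
Both functions are continuous, concave, nondecreasing, and positively homogeneous. For strictly positive $w$, a call with $\lambda_k=\lambda_k^{\min}+w_k/w_0$ returns a solution $x$ with $w^\top F(x)\le\alpha\operatorname{opt}(w)$. We make calls only at such weights. The goal is $\operatorname{val}\le(1+\varepsilon)\alpha\operatorname{opt}$ on $\mathbb R^d_{\ge0}$.

By homogeneity, it is enough to approximate a single level set of $\operatorname{opt}$. Put
$$\delta:=\frac\varepsilon3,\qquad\eta:=\frac{\delta}{d\,\alpha\,\mathrm{UB}},\qquad H:=\frac2{\mathrm{LB}},\qquad W:=[\eta,H]^d.$$
A weight $w$ is *settled* if $\alpha\operatorname{opt}(w)\ge1$ or $\operatorname{val}(w)\le1+\delta$. It remains settled when $S$ grows. The algorithm maintains a grid on $W$, which initially has one cell, and relies on three properties.

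- **(A)** It suffices to settle all weights in $W$.
- **(B)** However large a cell is, $O(\varepsilon^{-K/2})$ calls either settle it or reveal a new scale at which the grid is refined.
- **(C)** Only $O(N^K)$ cells are ever treated, and they can be found with $O(N^K)$ calls.

We start with Property (A), a variant of the compactness argument in [12].

**Lemma 2.1.** *If all weights in $W$ are settled, then $\operatorname{val}\le(1+\varepsilon)\alpha\operatorname{opt}$ on $\mathbb R^d_{\ge0}$.*

*Proof.* Let $w\ge0$ satisfy $\alpha\operatorname{opt}(w)<1-\delta$, and put $w_i':=\min\{\max\{w_i,\eta\},H\}$. Then
$$\alpha\operatorname{opt}(w')\le\alpha\operatorname{opt}(w)+\alpha\eta d\,\mathrm{UB}<1.$$
Since $w'$ is settled, some $x\in S$ has $w'^\top F(x)\le1+\delta<2$. If $w_i>H$, this forces $F_i(x)<\mathrm{LB}$ and thus $F_i(x)=0$. Hence $w^\top F(x)\le w'^\top F(x)\le1+\delta$.

For arbitrary $w\ge 0$, apply this to $w/t$ for every $t>\alpha\operatorname{opt}(w)/(1-\delta)$. We obtain $\operatorname{val}(w)\le\frac{1+\delta}{1-\delta}\alpha\operatorname{opt}(w)\le(1+\varepsilon)\alpha\operatorname{opt}(w)$. ∎

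For Property (B), we need a routine for additive approximation on a cube.

**Lemma 2.2.** *Let $\varphi:[0,1]^K\to\mathbb R$ be continuous and concave, and let $0<\xi<1$. Suppose that a query at $q$ returns some affine function $\ell_q$ with $\|\nabla\ell_q\|_\infty\le1$ and $\ell_q(q)\le\varphi(q)$. Then $O(\xi^{-K/2})$ queries and $O(\xi^{-K}\log(2/\xi))$ arithmetic operations suffice to achieve*
$$\min_q\ell_q\le\varphi+\xi\quad\text{on }[0,1]^K.$$
*Every query point has encoding length $O(\log(2/\xi))$.*

The proof is given in the appendix. A uniform grid of spacing at most $\xi/K$ that includes the corners achieves the same accuracy with $O(\xi^{-K})$ queries, which would already suffice for strong polynomiality.

A cell may span arbitrarily many orders of magnitude, so the answers need not have bounded slope relative to it. The next lemma shows that a steep answer exhibits a scale well inside the cell.

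**Lemma 2.3.** *Let $B=\prod_{i=0}^K[l_i,u_i]$ with $0<l_i<u_i$, and let $x^0\in S$ satisfy $l^\top F(x^0)\le1$. With $O(\varepsilon^{-K/2})$ calls and $O(\varepsilon^{-K}\log(2/\varepsilon))$ further operations, one can either settle all weights in $B$, or find an index $i$, a solution $x\in S$, and a* split value
$$t\in\left\{\frac2{F_i(x)},\frac{8d}{F_i(x)}\right\}\quad\text{with}\quad2l_i\le t\le\frac{u_i}2.$$

*Proof.* We have $l_iF_i(x^0)\le1$ for all $i$. If $u_iF_i(x^0)>4$ for some $i$, then $2/F_i(x^0)$ is a split value. Otherwise, $w^\top F(x^0)\le4d$ on all of $B$.

Treat the $d$ upper facets $\{w\in B:w_j=u_j\}$ in turn. Parametrize such a facet by $w_i(y)=l_i+y_i(u_i-l_i)$ for $i\ne j$, and apply Lemma 2.2 with
$$\varphi(y):=\frac{\alpha\operatorname{opt}(w(y))}{16d},\qquad\xi:=\frac\delta{16d}.$$
To answer a query $q$, make a call at $w(q)$. Let $x$ be the better, at this weight, of $x^0$ and the returned solution. Then
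$$w(q)^\top F(x)\le\min\{\alpha\operatorname{opt}(w(q)),\,4d\},$$
and in particular $l_iF_i(x)\le4d$ for all $i$. If $u_iF_i(x)>16d$ for some $i$, stop with the split value $8d/F_i(x)$. Otherwise, $\ell_q(y):=w(y)^\top F(x)/(16d)$ is a valid answer. A stopped run also obeys the bounds of Lemma 2.2, since it could be continued with valid constant answers.

If no split value is found, then $\operatorname{val}\le\alpha\operatorname{opt}+\delta$ on all upper facets. For $w\in B$ and $\mu:=\max_iw_i/u_i\le1$, the weight $w/\mu$ lies on an upper facet. Thus $\operatorname{val}(w)\le\alpha\operatorname{opt}(w)+\mu\delta$, and $w$ is settled. ∎

We turn to Property (C). A *grid* is a product of finite sets $G_i\subseteq[\eta,H]$, $i=0,\dots,K$, that contain $\eta$ and $H$. Its *cells* are the products of intervals between consecutive elements.

**Definition 2.4.** A labeling of the grid points as *low* or *high* is *sound* if every high point $w$ satisfies $\alpha\operatorname{opt}(w)\ge1$ and every low point $w$ has a stored *witness* $x\in S$ with $w^\top F(x)\le1$. It is *monotone* if $w\le w'$ and $w$ high imply that $w'$ is high. A cell $[l,u]$ is *active* if $l$ is low and $u$ is high.

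Under a sound labeling, all weights in an inactive cell are settled. We *test* a point $w$ by making a call at $w$. The outcome is low if the returned solution has value at most $1$, and high otherwise. Tests give sound labels, but for $\alpha>1$ these need not be monotone.

**Lemma 2.5.** *Suppose that at most $M\geq 1$ values are inserted, one at a time, into the initial sets $G_i=\{\eta,H\}$. A sound and monotone labeling can be maintained, without changing any existing label, with $O(M^K)$ calls and $O(M^{K+1})$ further operations in total.*

*Proof.* Initially, test all corners of $W$. Label a corner $w$ high if and only if some corner $w'\le w$ tested high.

An insertion into $G_i$ creates a $K$-dimensional slice of new points. Each new point $w$ has old neighbors $w^-\le w\le w^+$ in direction $i$. Suppose that we have a sound *tentative* labeling of the slice. Label $w$ high if and only if

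- $w^-$ is high, or
- $w^+$ is high and some point $w'\le w$ of the slice is tentatively high.

This labeling is monotone within the slice and along direction $i$, and hence monotone. It is sound because a low point is tentatively low or can use the witness of $w^+$. One sweep through the slice computes it in $O(M^K)$ operations. It remains to find the tentative labels.

*Case $K\ge2$.* Divide the slice into $O(M^{K-2})$ two-dimensional grids and use the classical staircase search in each. That is, test the top left point of the unlabeled rectangle. If it is low, label the left column low. If it is high, label the top row high. This takes $O(M)$ tests per grid, and $O(M^K)$ tests over all insertions.

*Case $K=1$.* Tests are needed only for the new points with $w^-$ low and $w^+$ high. These form a run of, say, $r$ consecutive points. Perform a doubling search from both ends of the run, followed by a binary search, and never test a point whose label is already implied. This labels the first $r_1$ points low and the other $r_2=r-r_1$ points high, using $O(1+\log(1+\min\{r_1,r_2\}))$ tests.

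To sum these costs, associate with each pair of consecutive values in $G_0$ or $G_1$ the number $r$ of grid edges between them that join a low point to a high point. Let $\Psi\geq 0$ be the sum of $r-\log_2(1+r)$ over all pairs. Initially, $\Psi=O(1)$. An insertion replaces one number $r$ by $r_1$ and $r_2$, which decreases $\Psi$ by
$$\log_2\frac{(1+r_1)(1+r_2)}{1+r}\ge\log_2(1+\min\{r_1,r_2\})-1.$$
It also creates at most one such edge in the other direction, which increases $\Psi$ by at most $1$. Thus the total number of tests is $O(M)$. ∎

Algorithm 1 combines these steps.

> **Algorithm 1: Approximation on a grid of discovered scales**
>
> **Input:** An instance satisfying Assumption 1.2, and $\varepsilon$.
>
> **Output:** A $((1+\varepsilon)\alpha)$-approximation set.
>
> 1. Compute $\mathrm{LB}$ and $\mathrm{UB}$. Set $G_i\leftarrow\{\eta,H\}$ for all $i$, and label the grid.
> 2. While there is an active cell $[l,u]$ that is not marked *finished*:
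>    - Apply Lemma 2.3 to this cell and the witness of $l$.
>    - If it settles the cell, mark the cell finished.
>    - Otherwise, insert the split value into $G_i$ and extend the labeling by Lemma 2.5. Parts of finished cells remain finished.
> 3. Return $S$.

**Theorem 2.6.** *Algorithm 1 returns a $((1+\varepsilon)\alpha)$-approximation set after*
$$O\left(\left(\frac N{\sqrt\varepsilon}\right)^{K}\right)$$
*calls to $\mathtt{ALG}_\alpha$. Apart from these calls and the computation of $\mathrm{LB}$ and $\mathrm{UB}$, it performs $O(N^{K+1}+(N/\varepsilon)^K\log(2/\varepsilon))$ operations on numbers of polynomial encoding length.*

*Proof.* At termination, every cell is inactive or finished. Hence all weights in $W$ are settled, and Lemma 2.1 gives the approximation guarantee.

A value inserted into $G_i$ differs by a factor of at least $2$ from all values already in $G_i$. By Definition 1.3, at most $N$ inserted values have the form $2/F_i(x)$, and at most $N$ have the form $8d/F_i(x)$. Thus there are at most $2dN$ insertions, and $|G_i|\le2N+2$.

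Next, consider the cells settled by Lemma 2.3. They may belong to different grids, but their interiors are pairwise disjoint. Each of them, say $[l,u]$, contains an active cell of the final grid. Indeed, labels never change, so an increasing path from $l$ to $u$ in the final grid has an edge from a low point to a high point. By monotonicity, any final cell in $[l,u]$ that contains this edge is active.

Index the final cells by their positions in the sets $G_i$. As in [22], group them into diagonals, on which the indices differ by multiples of $(1,\dots,1)$. There are at most $d(2N+1)^K$ diagonals. Each contains at most one active cell, because all cells after an active one have a high lower corner.

Consequently, Lemma 2.3 is applied at most $d(2N+1)^K+2dN$ times. Updating the list of unfinished active cells costs $O(N^K)$ operations per insertion. Together with Lemma 2.5, this proves both bounds.

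Finally, each grid coordinate is $\eta$, $H$, or a split value. Each queried coordinate is a convex combination of two grid coordinates whose coefficients have $O(\log(2/\varepsilon))$ bits. The remaining computations are linear programs and linear algebra in fixed dimension on these data. Hence all encoding lengths are polynomial. ∎

For maximization, a single box suffices. Here, $\operatorname{opt}$ and $\operatorname{val}$ denote maxima.

**Theorem 2.7.** *For maximization problems satisfying Assumption 1.2, a $((1+\varepsilon)\alpha)$-approximation set can be computed from $\mathrm{LB}$ and $\mathrm{UB}$ with $O(\varepsilon^{-K/2}\log(2\alpha))$ calls and $O(\varepsilon^{-K}\log(2/\varepsilon)\log(2\alpha))$ further operations.*

*Proof.* Let $M_i:=\max_{x\in X}F_i(x)$. Make a call at the weight obtained by adding $\mathrm{LB}/(2d\alpha\mathrm{UB})$ to all coordinates of the $i$th unit vector. Let $m_i$ be the $F_i$-value of the answer. Then $m_i\ge M_i/\alpha-\mathrm{LB}/(2\alpha)$, and therefore $M_i/(2\alpha)\le m_i\le M_i$. If $m_i=0$, then $F_i$ vanishes identically, and we ignore this coordinate, giving it weight $1$ in all calls. If at most one coordinate remains, a single call suffices.

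Put $\delta':=\varepsilon/(2d+1)$. On each upper facet of $\prod_i[\delta'/m_i,1/m_i]$, parametrized as before, apply Lemma 2.2 with $\varphi=-\operatorname{opt}/(2\alpha)$ and $\xi=\delta'/2$. If a returned solution $x$ has $F_i(x)\le2m_i$ for all $i$, then $-w(y)^\top F(x)/2$ is a valid answer. Otherwise, replace a violated $m_i$ by $F_i(x)$ and restart with the new box. There are at most $d\log_2(2\alpha)$ restarts.

After the last run, consider $w\ge0$, scaled so that $\max_iw_im_i=1$. Then $\operatorname{val}(w)\ge1$. The weight $w'$ with $w_i':=\max\{w_i,\delta'/m_i\}$ lies on an upper facet. Thus some solution $x$ of the last run satisfies
$$w^\top F(x)\ge w'^\top F(x)-2d\delta'\ge\operatorname{opt}(w')/\alpha-(2d+1)\delta'\ge\operatorname{opt}(w)/\alpha-\varepsilon.$$
Hence $\operatorname{opt}(w)/\alpha\le\operatorname{val}(w)+\varepsilon\le(1+\varepsilon)\operatorname{val}(w)$. ∎

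Both theorems extend to polyhedral parameter sets, as considered in [21]. Let $\Lambda=\{\lambda:A\lambda\le h\}\ne\emptyset$ be given by $m\geq 1$ integral inequalities. Let $a,b_k$ be integer-valued, with arbitrary signs and absolute values at most a known $U\geq 1$. Replace Assumption 1.2 (a) and (c) by the condition $f\ge0$ on $X\times\Lambda$.

The cone $C:=\{(r_0,r'):r_0\ge0,\ Ar'\le r_0h\}$ is a union of $O(m^{\lfloor K/2\rfloor})$ cones, each generated by $d$ integer vectors, with repetitions allowed. To find them, intersect $C$ with each orthant and take the bottom-vertex triangulation [7] of a cross-section. For fixed $K$, this takes strongly polynomial time. For a generator $r$, put $F_r:=r_0a+\sum_kr_kb_k$, and let $N\geq 1$ bound all numbers $N(F_r)$.

**Corollary 2.8.** *In this setting, Theorems 2.6 and 2.7 hold, after computing the cones, with their bounds multiplied by $O(m^{\lfloor K/2\rfloor})$.*

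*Proof.* Since $C$ is the closure of the cone over $\{1\}\times\Lambda$, each $F_r$ takes values in $\{0\}\cup[1,U\|r\|_1]$. Discard the cones contained in $\{r_0=0\}$. In any other cone, a strictly positive combination of the generators is a positive multiple of $(1,\lambda)$ for some $\lambda\in\Lambda$. Thus calls at strictly positive weights are available for the $d$ functions $F_r$ of that cone. The two proofs use nothing else and give their guarantees for all nonnegative weights. Return the union of the resulting sets. ∎

**Corollary 2.9.** *Suppose that calls and the computation of $\mathrm{LB}$ and $\mathrm{UB}$ take strongly polynomial time. Suppose also that $N$ (for minimization) or $\log\alpha$ (for maximization) is polynomial in the number of input numbers. Then a $((1+\varepsilon)\alpha)$-approximation set can be computed in strongly polynomial time. In particular, a strongly polynomial exact algorithm or FPTAS for the non-parametric version yields a strongly polynomial FPTAS.*

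*Proof.* Apply Theorem 2.6 or 2.7. For the last statement, use accuracy $\varepsilon/3$ and $\alpha\le1+\varepsilon/3$. ∎

## 3 Cardinality of Approximation Sets

We first show that Theorem 2.6 is optimal for $0$-$1$ problems with nonnegative costs, where $N\le n$ by Lemma 4.1. In the lower bounds, $\lambda^{\min}=0$.

**Theorem 3.1.** *There is a constant $c_K$ such that, for all rational $\alpha\ge1$, all $\varepsilon$, and all $n\ge c_K\log(2/\varepsilon)$, there are an instance with $X\subseteq\{0,1\}^n$ and nonnegative linear costs, and an algorithm $\mathtt{ALG}_\alpha$, with the following property. Every $((1+\varepsilon)\alpha)$-approximation set that consists of outputs of $\mathtt{ALG}_\alpha$ has $\Omega((n/\sqrt\varepsilon)^K)$ elements. For $\alpha=1$, this holds for every $(1+\varepsilon)$-approximation set.*

*Proof.* Let $m:=\lfloor n/(2d)\rfloor$, $R:=2^{m/2}$, and
$$Y:=\Big\{y\in\mathbb Z^d:0<y_i<2^m\text{ for all }i,\ \prod_iy_i\ge R^d\Big\}.$$
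Binary representations on two blocks of $dm$ variables give an instance with $F(X)=Y\cup\alpha^{-1}Y$. Let $\mathtt{ALG}_\alpha$ return a best solution with image in $Y$.

Let $T:=\{t\in\mathbb R^d:\sum_it_i=0,\ \|t\|_\infty\le m/8\}$. For $t\in T$, consider the weight $w_i:=e^{-t_i}$. If $c_K$ is large enough, then $(\lceil Re^{t_i}\rceil)_i\in Y$ and $e^{m/8}\le\varepsilon R$. Hence $\alpha\operatorname{opt}(w)\le(1+\varepsilon)dR$.

Suppose that $y\in Y$ is $((1+\varepsilon)\alpha)$-approximate for $w$, and put $r_i:=\ln(y_i/R)-t_i$. Then $\sum_ie^{r_i}\le(1+3\varepsilon)d$ and $\sum_ir_i\ge0$. Therefore
$$\sum_i(e^{r_i}-1-r_i)\le3d\varepsilon,$$
which gives $\|r\|_\infty=O(\sqrt\varepsilon)$. Each $y\in Y$ thus serves a part of $T$ of $K$-dimensional volume $O(\varepsilon^{K/2})$, whereas $T$ has volume $\Omega(m^K)$. ∎

The factor $N^K$ is needed wherever the scales lie.

**Proposition 3.2.** *Let $V$ consist of $N$ positive rationals that differ pairwise by factors of at least $2$, and let $\beta\ge1$. There is an instance with $F(X)\subseteq V^d$ in which every $\beta$-approximation set has $\Omega((N/\log(2\beta))^K)$ elements.*

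*Proof.* Choose $v_0<\dots<v_r$ in $V$ with consecutive ratios above $\beta d$ and $r+1=\Omega(N/\log(2\beta))$. Take as images the $\binom{r+K}{K}$ points $(v_{j_0},\dots,v_{j_K})$ with $\sum_ij_i=r$. For the weight $(1/y_i)_i$, the image $y$ has value $d$, and every other image has value above $\beta d$. ∎

For general linear programs, dependence on the encoding length cannot be avoided. The construction uses the reflection technique for extended formulations [15]. A related exponential phenomenon occurs for central paths [2].

**Theorem 3.3.** *For every $\beta\ge1$ and $n\ge1$, there is a $1$-parametric linear program with $n$ variables, $2n$ inequalities, and affine functions $a,b_1$ that are positive on the feasible set, for which every $\beta$-approximation set has at least $2^n$ elements.*

*Proof.* Choose an integer $M>4\beta^2$. Put $L:=2^n-1$, $y^j:=(M^j,M^{L-j})$, and $P_k:=\operatorname{conv}\{y^j:0\le j<2^k\}$.

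With $c_k:=M^{2^{k+1}-2^n}$, the linear map
$$y\mapsto(c_ky_1,\,y_0/c_k)=y+(c_ky_1-y_0)(1,-1/c_k)$$
sends $y^j$ to $y^{2^{k+1}-1-j}$. Moreover, $c_ky_1-y_0\ge0$ on $P_k$. It follows that
$$P_{k+1}=\{y+t_k(1,-1/c_k):y\in P_k,\ 0\le t_k\le c_ky_1-y_0\},$$
since the right-hand side is convex and is the union of the segments that join the points of $P_k$ to their images. Thus $P_n$ is an affine image of a polytope with $2n$ inequalities in $t_0,\dots,t_{n-1}$. Let $a$ and $b_1$ be the coordinates of this affine map.

For the weight $w^j:=(M^{-j},M^{j-L})$, where $0\le j\le L$, the optimum is at most $2$. A point $y$ that is $\beta$-approximate for both $w^j$ and $w^{j'}$, with $j<j'$, satisfies $y_0y_1\le4\beta^2M^{j}M^{L-j'}<M^L$. However, $P_n$ lies in the convex set $\{y>0:y_0y_1\ge M^L\}$. Hence the $2^n$ weights need distinct solutions. ∎

Finally, consider maximization when only the *optimal* value is assumed to be nonnegative. Nemesch et al. [21] show that approximation sets of polynomial size need not exist for $K>1$, and they leave the case $K=1$ open. Counting scales answers this question.

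**Proposition 3.4.** *Consider a $1$-parametric maximization problem with finite $X$ whose optimal value $f^*$ is nonnegative on a closed interval $\Lambda$. It has a $(1+\varepsilon)$-approximation set of size $O((1+N(|b_1|))/\varepsilon)$, which is polynomial under Assumption 1.2 (b).*

*Proof.* The function $f^*$ is convex, piecewise linear, and nonnegative, so it has a minimizer. To the right of the minimizer, its pieces have nonnegative, increasing slopes. Keep the solution of the first piece, and then of each piece whose slope exceeds $1+\varepsilon$ times the last kept slope. Positive kept slopes double at least every $\lceil1/\varepsilon\rceil$ steps, which gives the size bound.

If the last kept piece before $\lambda$ starts at $\lambda'$ and has slope $s$, then
$$f^*(\lambda)\le f^*(\lambda')+(1+\varepsilon)s(\lambda-\lambda')\le(1+\varepsilon)\big(f^*(\lambda')+s(\lambda-\lambda')\big).$$
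The left side of the minimizer is symmetric. ∎

## 4 Applications

To apply Theorem 2.6, we bound the number of scales. Part (a) of the next lemma is known, and part (b) is a routine extension of Goemans' lemma [11, 23]. We include the short proofs.

**Lemma 4.1.** *Let $c\in\mathbb R^n$.*

- *(a) If $X\subseteq\{0,1\}^n$, $c\ge0$, and $g(x)=c^\top x$, then $N(g)\le n$.*
- *(b) If every value of $g$ has the form $c^\top z/q$ with $z\in\mathbb Z^n$, $\|z\|_\infty\le\Delta$, and $q\in\{1,\dots,\Delta\}$, then $N(g)=O(n\log(2n\Delta))$.*

*Proof.* Let $x^1,\dots,x^L$ be a sequence as in Definition 1.3.

(a) Since $g(x^j)>\sum_{j'>j}g(x^{j'})$, each $x^j$ uses an element that no later solution uses.

(b) Write $g(x^j)=c^\top z^j/q_j$. A positive multiple of $c$ solves the system
$$\tilde c^\top(q_{j+1}z^j-2q_jz^{j+1})\ge0\quad(j<L),\qquad\tilde c^\top z^L\ge q_L.$$
Its coefficients are integers of absolute value at most $3\Delta^2$. Cramer's rule, applied to a minimal face, gives a solution with $\|\tilde c\|_\infty\le n!(3\Delta^2)^n$. Hence $2^{L-1}\le\tilde c^\top z^1/q_1\le n\Delta\,n!(3\Delta^2)^n$. ∎

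**Multi-Parametric Minimum $s$-$t$-Cut Problem.** Consider a graph with $m$ arcs in which, as in [12], the parameter coefficients and the costs at $\lambda^{\min}$ are nonnegative for every arc. Let $\mathrm{LB}$ be the smallest positive one of these numbers, and let $\mathrm{UB}$ be their sum. Lemma 4.1 (a) gives $N\le m$. We obtain a strongly polynomial FPTAS that performs
$$O\big((m/\sqrt\varepsilon)^K\big)$$
maximum flow computations.

The same number of calls suffices for the shortest path problem, the assignment problem, and, with $\alpha=3/2$, the metric traveling salesman problem. If individual arcs may have negative integral coefficients while all $F_i$ remain nonnegative on $X$, then Lemma 4.1 (b) gives $O((m\log(2m)/\sqrt\varepsilon)^K)$ calls.

**Multi-Parametric Minimum Cost Flow Problem.** Let $X$ be the vertex set of a polytope $\{x\in\mathbb R^n:Ax\le h\}$ with $m$ integral inequalities, where all subdeterminants of $A$ have absolute value at most $\Delta$. Let $F_i(x)=c^\top x$ be nonnegative on $X$, with $c$ integral. Cramer's rule shows that each value has the form $\sum_{j,k}(c_jh_k)z_{jk}/q$ with integers $|z_{jk}|\le\Delta$ and $1\le q\le\Delta$. Hence the positive values lie in $[1/\Delta,\Delta\|c\|_1\|h\|_1]$, and
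$$N=O(nm\log(2nm\Delta)).$$
With the algorithm of Tardos [24] as $\mathtt{ALG}_1$, the number of operations is polynomial in $1/\varepsilon$ and the encoding length of $A$ alone. For minimum cost flows, $\Delta=1$, and we obtain an FPTAS whose number of operations is independent of costs, capacities, and demands.

**Multi-Parametric Knapsack Problem and Independence Systems.** Under Assumption 1.2, Theorem 2.7 reduces the multi-parametric knapsack problem to $O(\varepsilon^{-K/2})$ calls to a knapsack FPTAS, regardless of the number of items and their profits.

Now consider an independence system on $n$ elements with profits $a_e+\sum_k\lambda_kb_{k,e}$, where the integer coefficients have arbitrary signs and $\Lambda=\mathbb R^K$. Suppose that an $\alpha$-approximation algorithm for nonnegative profits is available. Homogenize as in Corollary 2.8, and triangulate the arrangement formed by the coordinate hyperplanes and the $n$ hyperplanes on which a profit vanishes. This gives $O(n^K)$ cones, on each of which no profit changes sign.

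On each cone, deleting the elements whose profit is nonpositive throughout leaves the optimum unchanged and makes Theorem 2.7 applicable. In total, $O((n/\sqrt\varepsilon)^K\log(2\alpha))$ calls give a $((1+\varepsilon)\alpha)$-approximation set. For the $1$-parametric knapsack problem, this improves the $O(n^2/\varepsilon)$ calls of [14] to $O(n/\sqrt\varepsilon)$.

## 5 Conclusion

The worst-case number of calls needed to approximate a $K$-parametric minimization problem is governed by the number of scales that its objective attains. This yields strongly polynomial approximation schemes for many combinatorial problems. For $0$-$1$ problems with nonnegative costs and $n\ge c_K\log(2/\varepsilon)$ variables, the number of calls is $\Theta((n/\sqrt\varepsilon)^K)$.

The lower bound concerns this class as a whole. It remains open whether particular problems, such as shortest paths or minimum cuts, admit smaller approximation sets. We also do not know the optimal dependence on the number of inequalities that describe the parameter set.

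## Appendix

We prove Lemma 2.2. The quadratic perturbations below are a functional form of Dudley's construction [9], and they are related to the approximate projections of [16]. Counting caps by the volumes of their polars follows an idea of [3].

We use John's theorem: every convex body in $\mathbb R^k$ lies between two concentric homothetic ellipsoids with ratio $k$. In particular, a convex body of volume $V$ and diameter $O(1)$ contains a ball of radius $\Omega(V)$. Norms without a subscript are Euclidean.

*Proof of Lemma 2.2.* Query all vertices of the cube. On every face of positive dimension, including the cube itself, run the following procedure. We identify the face with $D=[0,1]^k$.

**The procedure.** Let $s:=1/\lceil\sqrt{2k/\xi}\rceil$, $\tau_0:=ks^2\le\xi/2$, and $P:=(s\mathbb Z)^k\cap[-1,2]^k$. The convex function $\rho(y):=\max_{p\in P}(p^\top y-\|p\|^2/2)$ satisfies
$$0\le\|y\|^2/2-\rho(y)\le\tau_0/8\qquad\text{for }y\in D.\tag{2}$$
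Let $Q$ be the set of points queried by the procedure, which starts by querying the center of $D$. For $p\in P$, define
$$g_p(y):=\min_{q\in Q}\ell_q(y)-\rho(y)+p^\top y-\max_{q\in Q}\big(\ell_q(q)-\rho(q)+p^\top q\big),$$
$$\gamma_p:=\max_Dg_p,\qquad Z_p:=\{y\in D:g_p(y)\ge0\}.$$
The function $g_p$ is concave, $O(1)$-Lipschitz, and nonpositive on $Q$. It does not increase when $Q$ grows. In particular, $\gamma_p=O(1)$.

Call $p$ *open* if $\gamma_p>\tau_0$. For open $p$, the set $Z_p$ has volume $\Omega(\tau_0^k)$. Moreover, $g_p$ is positive on the interior of $Z_p$, so this interior contains no point of $Q$.

For open $p$, we construct a simplex $T_p\subseteq Z_p$ by the method of [5]. Start with any $v_0\in Z_p$. For $j=1,\dots,k$, choose a nonzero linear functional $\mu_j$ that vanishes on $v_i-v_0$ for all $i<j$, and choose $v_j\in Z_p$ to maximize $|\mu_j(v_j-v_0)|$. Set $T_p:=\operatorname{conv}\{v_0,\dots,v_k\}$. The matrix $(\mu_j(v_i-v_0))$ is triangular, and its diagonal entries bound $|\mu_j|$ on $Z_p-v_0$. Hence $\operatorname{vol}Z_p\le2^kk!\operatorname{vol}T_p$.

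The procedure runs in rounds $\theta=1,\frac12,\frac14,\dots$ until no $p$ is open. In round $\theta$, it does the following for each $p\in P$:

> While $p$ is open and $\gamma_p\operatorname{vol}T_p\ge\theta$, query a point of the copy of $T_p$ that is shrunk by the factor $\frac12$ about its centroid, and recompute $\gamma_p$ and $T_p$.

The shrunk simplex contains a ball of radius $\Omega(\tau_0^k)$ about its centroid. Rounding the centroid therefore gives a query point with $O(\log(2/\xi))$ bits. Since $\gamma_p\operatorname{vol}T_p=\Omega(\tau_0^{k+1})$ for open $p$, there are $O(\log(2/\xi))$ rounds.

By monotonicity, there is a constant $\kappa\ge1$ such that, at the start of every round $\theta$,
$$\gamma_p\operatorname{vol}Z_p\le\kappa\theta\qquad\text{for all open }p.\tag{3}$$

**Correctness.** Let $\bar\ell$ be the minimum of all answers on all faces, and let $y$ maximize $\bar\ell-\varphi$ over the cube. If $y$ is a vertex, then $\bar\ell(y)\le\varphi(y)$.

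Otherwise, $y$ lies in the relative interior of a face $D$ of positive dimension. Let $h\ge\varphi$ be affine on $D$ with $h(y)=\varphi(y)$, and let $z$ be its gradient. For $y'\in D$,
$$h(y')-h(y)\ge\varphi(y')-\varphi(y)\ge\bar\ell(y')-\bar\ell(y)\ge-\|y'-y\|_1,$$
so $\|z\|_\infty\le1$. Choose $p\in P$ with $\|p-(y-z)\|_\infty\le s/2$. We have $g_p(y)\le\tau_0$ and $\ell_q(q)\le h(q)$ for all $q\in Q$. Together with (2), this shows that some $q\in Q$ satisfies
$$\begin{aligned}\bar\ell(y)&\le\tau_0+h(q)+\rho(y)-\rho(q)+p^\top(q-y)\\&\le h(y)+\tfrac98\tau_0+(p+z-y)^\top(q-y)-\tfrac12\|q-y\|^2\\&\le h(y)+\tfrac98\tau_0+\tfrac12\|p+z-y\|^2\ \le\ \varphi(y)+\xi.\end{aligned}$$

**Number of queries.** Fix a round $\theta$ and a number $\tau=2^j\tau_0$ with integer $j\ge0$. Consider the class of queries in this round for which $\gamma_p\in(\tau,2\tau]$ at the time of the query. Put $v:=\theta/\tau$ and $\sigma:=2\kappa\tau$. We claim that
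$$\text{a nonempty class has }v=O(\tau^{k/2})\text{ and contains }O(v/\tau^k)\text{ queries.}\tag{4}$$
Summing this geometric series over $\theta$ gives $O(\tau^{-k/2})$. Summing then over $\tau$ gives $O(\tau_0^{-k/2})=O(\xi^{-k/2})$ queries, as required.

To prove (4), let a superscript $0$ refer to the start of the round. For each $p$ that occurs in the class, let $y_p$ maximize $g_p^0$, and put
$$\Delta_p:=\gamma_p^0-g_p^0,\qquad C_p(t):=\{y\in D:\Delta_p(y)\le t\}.$$
The function $\Delta_p$ is convex and nonnegative, and it vanishes at $y_p$.

For a query of the class, $\gamma_p\operatorname{vol}T_p\ge\theta$ gives $\operatorname{vol}Z_p^0\ge\operatorname{vol}T_p\ge v/2$. Then (3) gives $\tau<\gamma_p^0\le\sigma$ and $\operatorname{vol}Z_p^0\le\kappa v$. Note that $Z_p^0=C_p(\gamma_p^0)$. By convexity, $C_p(3\sigma)$ lies in the dilation of $C_p(\tau)$ about $y_p$ by the factor $6\kappa$. Hence
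$$T_p\subseteq C_p(\sigma),\qquad\operatorname{vol}T_p\ge v/2,\qquad\operatorname{vol}C_p(3\sigma)=O(v).\tag{5}$$

Since $\Delta_p-\rho$ is convex, (2) implies, for $y,y'\in C_p(\sigma)$,
$$0\le\Delta_p\Big(\frac{y+y'}2\Big)\le\sigma+\frac{\tau_0}8-\frac{\|y-y'\|^2}8.$$
Thus $C_p(\sigma)$ has diameter $O(\sqrt\tau)$, and (5) yields $v=O(\tau^{k/2})$.

For the second part of (4), define
$$R_p:=\{e\in\mathbb R^k:|e^\top(y-y_p)|\le\sigma/4\text{ for all }y\in C_p(\sigma)\}.$$
The set $C_p(\sigma)$ contains a cube of side $\Omega(\tau)$, so $R_p$ has diameter $O(1)$. By John's theorem and (5), $C_p(\sigma)-y_p$ lies in an ellipsoid of volume $O(v)$ centered at the origin. Taking polars gives $\operatorname{vol}R_p=\Omega(\tau^k/v)$. By convexity of $\Delta_p$,
$$|e^\top(y-y_p)|\le\tfrac14\max\{\sigma,\Delta_p(y)\}\qquad\text{for }e\in R_p,\ y\in D.\tag{6}$$

Among the points $p$ of the class, choose a maximal set $P^*$ for which the sets $p+R_p$ are pairwise disjoint. These sets lie in a region of diameter $O(1)$, so $|P^*|=O(v/\tau^k)$.

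For each $p'$ of the class, there are $p\in P^*$, $e\in R_p$, and $e'\in R_{p'}$ with $p'-p=e-e'$. The function $\Delta_p-\Delta_{p'}$ is affine with gradient $p'-p$. For $y\in C_{p'}(\sigma)$, inequality (6) therefore gives
$$\begin{aligned}\Delta_p(y)-\Delta_{p'}(y)+\Delta_{p'}(y_p)&=e^\top(y-y_p)-e'^\top(y-y_{p'})+e'^\top(y_p-y_{p'})\\&\le\tfrac34\sigma+\tfrac14\Delta_p(y)+\tfrac14\Delta_{p'}(y_p).\end{aligned}$$
Hence $\Delta_p(y)\le7\sigma/3$. By (5), the simplex of every query in the class lies in $C_p(3\sigma)$ for some $p\in P^*$.

Fix such a $p$, and apply an affine map that places $C_p(3\sigma)$ between balls of radii $1$ and $k$. By (5), each simplex of the class inside this body now has volume $\Omega(1)$, so it contains a ball of radius $\Omega(1)$. All barycentric coordinates of its query point are at least $1/(2k+2)$. The simplex therefore also contains a ball of radius $\Omega(1)$ about the query point. No earlier query point lies in the interior of this ball. These query points thus have pairwise distances $\Omega(1)$, so there are $O(1)$ of them. This proves (4).

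**Number of operations.** Computing $\gamma_p$ and $T_p$ requires $O(1)$ linear programs with $k+2$ variables and $O(|P|+|Q|)=O(\xi^{-k/2})$ constraints. In fixed dimension, such a program can be solved with a linear number of operations [18]. There are $O(|P|\log(2/\xi)+|Q|)$ such computations, which gives $O(\xi^{-k}\log(2/\xi))$ operations. Summing over the $O(1)$ faces completes the proof. ∎
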